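# FISTA for completely positive factorization: convergence and the role of the trace constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Nguyen proved that a relaxed inertial projected gradient method for factorizing a completely positive matrix $A$ converges to a critical point. They asked whether the analysis extends to the FISTA parameters. We show that the answer depends on the ball constraint in their model. If the ball is dropped, then for every $A$, every nonnegative starting point $X_0$ and every step size at most $c_0/(\|A\|_2+\|A-X_0X_0^T\|_F)$, with $c_0$ an absolute constant, the FISTA iterates have finite length and converge to a critical point. The objective exceeds its limit by at most $O(k^{-2-\delta})$ for some $\delta>0$, whatever the Łojasiewicz exponent. With the ball and the original step size, the same holds for starting points with small residual, but there are instances on which the iterates do not converge.

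**Key Words.** completely positive matrices, FISTA, nonconvex optimization, convergence of iterates, Lipschitz selection

**AMS subject classification.** 15A23, 15B48, 65K10, 90C26

## 1 Introduction

The cone $\mathcal{CP}_n$ of *completely positive* matrices consists of the products $A=XX^T$ with $X\in\mathbb R^{n\times r}_+$ and $r\ge1$. Factors have been computed by alternating projections [11], by difference-of-convex programming [8] and by alternating minimization [4]. Boţ and Nguyen [7] minimize
$$\mathcal E(X):=\tfrac12\|A-XX^T\|_F^2\quad\text{over}\quad \mathcal D:=\{X\in\mathbb R_+^{n\times r}:\|X\|_F^2\le \operatorname{trace}(A)\}$$
by projected gradient steps with inertial parameters $\alpha_k\in[0,1]$ and a relaxation parameter $\rho\in(0,1]$. Their main result [7, Theorems 12 and 16] gives convergence to a critical point, with rates governed by a Łojasiewicz exponent $\theta$. For $\rho=1$ it requires $\sup_k\alpha_k<1$. This excludes FISTA [3, 17], for which $k(1-\alpha_k)\to3$, although FISTA performs best in their experiments on the boundary of $\mathcal{CP}_n$. Covering it is posed as a problem in [7, Section 5].

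For convex objectives, convergence of the iterates of Nesterov's method and FISTA was proved only recently [6, 13]. The nonconvex results known to us keep the inertia below a threshold [15, 19] or enforce descent by a safeguard [16]. For continuous dynamics with analytic potentials, [12] allows vanishing damping, provided it decays more slowly than $1/t$.

We take $\rho=1$ and inertial parameters satisfying
$$\tfrac32<\liminf_{k\to\infty}k(1-\alpha_k)\le\limsup_{k\to\infty}k(1-\alpha_k)<+\infty. \tag{1.1}$$
Our results are the following.

- If one projects onto $\mathbb R_+^{n\times r}$ instead of $\mathcal D$, the iterates converge to a critical point from every starting point, under a dimension-free bound on the step size. For $X_0\in\mathcal D$, a small absolute constant divided by $\operatorname{trace}(A)$ is an admissible step. The objective exceeds its limit by at most $O(k^{-2-\delta})$ (Theorem 9).
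- With the set $\mathcal D$ and the step size of [7], the iterates converge to a factorization, with the same rate, whenever $\mathcal E(X_0)$ is small enough (Theorem 10).
- With the set $\mathcal D$, FISTA can fail to converge, both for the step size of [7] and for any prescribed multiple of $1/\operatorname{trace}(A)$ (Theorem 13). Removing the ball in Theorem 9 is therefore necessary.

The usual Łojasiewicz argument needs a decrease proportional to $\|X_{k+1}-X_k\|^2_F$, which is lost as $\alpha_k\to1$. We construct instead an energy that dissipates second differences. Its correction terms are in the spirit of Hessian-driven damping [1, 18]. We then show that on average about two thirds of this energy, or more, is kinetic. In convex problems such estimates come from testing the recursion against $X_k-X_*$ (see [2]). Our replacement for this vector uses resolution of singularities, the selection theorem of Fefferman and Shvartsman [10], and the near additivity of $t\log|t|$ familiar from [14].

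## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|_2$ for the spectral norm. The Schatten 4-norm is $|D|_4:=\|DD^T\|^{1/2}\le\|D\|$. We identify $\mathbb R^{n\times r}$ with $\mathbb R^N$, where $N=nr$. The identity and all-ones matrices are $\mathbb I$ and $\mathbf J$. The constant $C$ may change from line to line.

Throughout, $A\in\mathcal{CP}_n$ is nonzero. We have $\nabla\mathcal E(X)=2(XX^T-A)X$ and
$$\mathcal E(Z)-\mathcal E(Y)-\langle\nabla\mathcal E(Y),Z-Y\rangle=\langle YY^T-A,(Z-Y)(Z-Y)^T\rangle+\tfrac12\|ZZ^T-YY^T\|^2. \tag{2.1}$$

### 2.2 Tools from real geometry

**Theorem 1** (Hironaka; see [5, Section 4]). *Given finitely many nonzero polynomials on $\mathbb R^d$, there are a real analytic manifold $\mathcal M$ and a proper surjective analytic map $\pi:\mathcal M\to\mathbb R^d$ with the following property. Around each point of $\mathcal M$ there are coordinates, centered at that point, in which the pullback of each polynomial is a monomial times a nonvanishing analytic function.*

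**Theorem 2** ([10, Theorem 1.1]). *Let $\Gamma$ map a metric space to nonempty compact convex subsets of $\mathbb R^d$. If its restriction to every set of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $\Gamma$ has a $C_d\lambda$-Lipschitz selection, where $C_d$ depends only on $d$.*

### 2.3 The inertial projected gradient algorithm

**Algorithm 1.** Let $\mathcal C$ be $\mathbb R^{n\times r}_+$ or $\mathcal D$.

*Input:* $X_1=X_0\in\mathcal C$, a step size $s>0$, and $\{\alpha_k\}_{k\ge1}\subseteq[0,1]$.

*Main iterate:* for $k\ge1$,
$$Y_k:=X_k+\alpha_k(X_k-X_{k-1}),\qquad X_{k+1}:=\mathbf{Pr}_{\mathcal C}\big(Y_k-s\nabla\mathcal E(Y_k)\big).$$

The projection onto $\mathcal D$ is the positive part $[\cdot]_+$ followed by the projection onto the ball [7, Proposition 2]. When $\sup_k\alpha_k=1$, the step size of [7] is $1/L_F$, where
$$L_F:=2\big(17\operatorname{trace}(A)-\lambda_{\min}(A)\big)\ge32\operatorname{trace}(A).$$
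We put
$$\beta_k:=1-\alpha_k,\quad D_k:=X_k-X_{k-1},\quad U_k:=X_{k+1}-Y_k,\quad G_k:=s\nabla\mathcal E(Y_k),$$
$$S_k:=D_{k+1}-D_k=U_k-\beta_kD_k,\quad P_k:=\|U_k\|^2+\beta_k^2\|D_k\|^2,\quad Q_k:=|D_k|_4^4 .$$
Then $\|S_k\|^2\le2P_k$. Since $-G_k-U_k$ is normal to $\mathcal C$ at $X_{k+1}$,
$$\langle G_k,D_{k+1}\rangle\le-\langle U_k,D_{k+1}\rangle=\tfrac12\|D_k\|^2-\tfrac12\|D_{k+1}\|^2-\alpha_k\beta_k\|D_k\|^2-\tfrac12P_k. \tag{2.2}$$

## 3 Convergence guarantees on the orthant

In this section $\mathcal C=\mathbb R_+^{n\times r}$. Thus
$$G_k+U_k\ge0,\ \text{ with equality in every entry in which } X_{k+1}>0. \tag{3.1}$$
Let $\Lambda:=\|A\|_2+\|A-X_0X_0^T\|$. Replacing $(A,X_k,s)$ by $(A/\Lambda,X_k/\sqrt\Lambda,s\Lambda)$, we assume $\Lambda=1$ until Theorem 9.

### 3.1 A decreasing property for arbitrary inertial parameters

All constants in this subsection are absolute. Set
$$H_k:=\mathcal E(X_k)+\frac{\|D_k\|^2}{2s}.$$
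Let $I_k$ be the set of entries in which at least one of $X_{k-1},X_k,X_{k+1}$ is positive, and let $\|\cdot\|_{I_k}$ be the norm of the restriction to $I_k$. The matrices $D_k,S_k,U_k,Y_k$ vanish outside $I_k$.

**Lemma 3.** *There are absolute constants $m\in\mathbb N$ and $c,s_1>0$ such that, for $s\le s_1$, there is a real sequence $\{F_k\}_{k>m}$ with the following property. Put $R_k:=\sum_{|j-k|\le m}(P_j+Q_j)$. If $k>m$ and $H_j\le1$ for all $j\le k+m$, then*
$$F_{k+1}\le F_k-\alpha_k\beta_k\|D_k\|^2-cR_k, \tag{3.2}$$
$$|F_k-sH_k|+s|\mathcal E(Y_k)-\mathcal E(X_k)|\le C\big(R_k+\|D_k\|\sqrt{R_k}\big),\qquad \|G_k\|_{I_k}\le C\sqrt{R_k}. \tag{3.3}$$

*Proof.* Let $s\le1$. For $j\le k+m$ the hypothesis gives
$$\|X_j\|_2^2\le1+\sqrt2,\qquad \|D_j\|^2\le2s,\qquad \|G_j\|\le Cs,\qquad \|D_{j+1}\|\le\|D_j\|+\|G_j\|\le C\sqrt s. \tag{3.4}$$
The Taylor remainders below are products, or traces of products, of matrices of bounded spectral norm. We estimate them by Hölder's inequality for Schatten norms, so the dimensions do not enter. Until $m\ge3$ is fixed, dependence on it is shown by a subscript.

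*Step 1: a corrected energy.* Define
$$\varphi(X,D):=\mathcal E(X)+\tfrac12\langle\nabla\mathcal E(X),D\rangle+\tfrac1{12}\langle\nabla^2\mathcal E(X)D,D\rangle,\qquad\psi(X,D):=\langle X,DD^TD\rangle.$$
The function $t\mapsto\mathcal E(X+tD)$ is a quartic polynomial, so the Euler–Maclaurin formula gives the exact identity
$$\varphi(X+D,D)-\varphi(X,D)=\langle\nabla\mathcal E(X+D),D\rangle.$$
Also $\psi(X+D,D)-\psi(X,D)=|D|_4^4$.

Write $\varphi_k,\psi_k$ for the values at $(X_k,D_k)$. Let $\hat X:=X_k+D_k$ and $\Gamma_k:=s\nabla^2\mathcal E(X_k)D_k$. Since $(X_{k+1},D_{k+1})=(\hat X+S_k,D_k+S_k)$, expansion in $S_k$ yields
$$s(\varphi_{k+1}-\varphi_k)=\langle s\nabla\mathcal E(\hat X),D_k+\tfrac32S_k\rangle+\tfrac23\langle\Gamma_k,S_k\rangle+O\big(s(P_k+Q_k)\big),$$
$$\psi_{k+1}-\psi_k\ge Q_k-C\big(\sqrt{P_kQ_k}+P_k\big)\ge\tfrac12Q_k-CP_k. \tag{3.5}$$
Moreover, $s\nabla\mathcal E(\hat X)=G_k+\beta_k\Gamma_k+O(s\beta_k\sqrt{Q_k})$. Put $h_k:=s\varphi_k+\frac12\|D_k\|^2$. By (2.2),
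$$h_{k+1}-h_k\le-\alpha_k\beta_k\|D_k\|^2-\tfrac12P_k+\tfrac12\langle G_k,S_k\rangle+C\|\Gamma_k\|_{I_k}\sqrt{P_k}+Cs(P_k+Q_k). \tag{3.6}$$

*Step 2: $\Gamma_k$ is small on $I_k$.* For $|i|\le m$ we have $Y_{k+i}=X_k+(i+1)D_k+O_m(\sqrt{R_k})$. Hence
$$G_{k+i}=s\nabla\mathcal E(X_k)+(i+1)\Gamma_k+O_m(s\sqrt{R_k}). \tag{3.7}$$
For an entry $e\in I_k$, let $i(e)\in\{0,1,2\}$ be the least $i$ with $(X_{k+1-i})_e>0$. By (3.1),
$$(G_{k-i(e)})_e=-(U_{k-i(e)})_e,\qquad (G_{k\pm m})_e\ge-(U_{k\pm m})_e .$$
Subtracting and using (3.7) gives a lower bound for $(\pm m+i(e))(\Gamma_k)_e$ for both signs. Therefore, with $\tilde P_k:=P_{k-m}+P_{k-2}+P_{k-1}+P_k+P_{k+m}$,
$$\|\Gamma_k\|_{I_k}\le\frac Cm\sqrt{\tilde P_k}+C_ms\sqrt{R_k}. \tag{3.8}$$
By (3.7), a bound of the same form holds for the vector with entries $(G_k+U_{k-i(e)})_e$, $e\in I_k$. In particular, $G_k$, $\Gamma_k$ and $s\nabla\mathcal E(X_k)$ are $O_m(\sqrt{R_k})$ on $I_k$.

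*Step 3: entries reaching zero.* Fix $e$. Let $u_j,d_j,\sigma_j$ be the $e$-th entries of $U_j,D_j,S_j$, and let $p_j:=u_j^2+\beta_j^2d_j^2$. Put $w_j:=u_j^2$ if $(X_{j+1})_e>0$, and $w_j:=0$ otherwise.

If $i(e)=0$, then
$$-\tfrac12u_k\sigma_k\le-\tfrac12w_k+\tfrac14p_k.$$
If $i=i(e)\in\{1,2\}$, then $w_k=0$ and
$$-\tfrac12u_{k-i}\sigma_k\le\tfrac13w_{k-i}+\tfrac3{16}\sigma_k^2\le\tfrac13w_{k-i}+\tfrac38p_k.$$
Both bounds are at most $\frac5{12}p_k+\frac13(w_{k-1}+w_{k-2}-2w_k)$, and this expression is nonnegative for $e\notin I_k$. Let $W_j\le P_j$ be the sum of $w_j$ over all entries. Summing over $e$ and using (3.6) and Step 2, we obtain
$$h_{k+1}-h_k\le-\alpha_k\beta_k\|D_k\|^2-\tfrac1{12}P_k+\tfrac13(W_{k-1}+W_{k-2}-2W_k)+\tfrac Cm\tilde P_k+C_msR_k .$$

*Step 4: telescoping.* By (3.5), there is an absolute $\lambda>0$ such that $\Phi_k:=h_k-2\lambda\psi_k$ satisfies the last inequality with $-\lambda(P_k+Q_k)$ in place of $-\frac1{12}P_k$. Fix $m$ with $5C/m\le\lambda/2$. Then put $c:=\lambda/(8m+4)$ and choose $s_1\le1$ with $C_ms_1\le c$.

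The quantity $\Phi_{k+1}-\Phi_k+\alpha_k\beta_k\|D_k\|^2+cR_k$ is now bounded above by a fixed linear combination of $P_{k+i},Q_{k+i},W_{k+i}$, $|i|\le m$. For each of these three nonnegative sequences, the coefficients have a nonpositive sum. Shifting an index changes a term by a telescoping difference. So the combination is at most $t_k-t_{k+1}$, where $t_k$ is another fixed combination of the same kind. In particular $|t_k|\le CR_k$.

Thus $F_k:=\Phi_k+t_k$ satisfies (3.2). Finally, (3.3) follows from the last sentence of Step 2, the bound $|\psi_k|\le C\|D_k\|\sqrt{Q_k}$, and the expansion of $\mathcal E(X_k+\alpha_kD_k)$. ∎

**Proposition 4.** *There is an absolute $c_0>0$ such that, for $s\le c_0$ and any $\{\alpha_k\}\subseteq[0,1]$, the estimates (3.2) and (3.3) hold for all $k>m$. The sequence $\{X_k\}$ is bounded, $D_k\to0$, the values $\mathcal E(X_k)$ converge, and every cluster point is a critical point of $\mathcal E$ on $\mathbb R^{n\times r}_+$.*

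*Proof.* We prove $H_k\le1$ by induction, starting from $H_1\le\frac12$. Suppose it holds up to $K$. By (2.2) and (3.4),
$$H_{j+1}+\frac{P_j}{2s}\le H_j+Cs\qquad(j\le K).$$
Let $n_0:=\lfloor s^{-1/2}\rfloor$, with $s$ so small that $n_0>4m$. If $K<2n_0$, then $H_{K+1}\le\frac12+C\sqrt s$.

Otherwise, the sum of $P_j+Q_j$ over the first $n_0$ indices of $[1,K]$ is $O(s)$, and so is the sum over the last $n_0$ indices. These two blocks therefore contain indices $k'<k''$, at distance at least $m$ from their ends, with $R_{k'},R_{k''}\le Cs^{3/2}$. At these indices (3.3) gives $|F_k/s-H_k|\le Cs^{1/4}$. Also $F_{k''}\le F_{k'}$ by (3.2). Hence
$$H_{K+1}\le H_{k''}+C\sqrt s\le H_{k'}+Cs^{1/4}\le\tfrac12+Cs^{1/4}.$$
This closes the induction for small $c_0$.

It follows that $\{X_k\}$ and $\{F_k\}$ are bounded and $\sum_kR_k<\infty$. So $D_k\to0$, $U_k\to0$ and $s\mathcal E(X_k)\to\lim F_k$. Every cluster point satisfies $\bar X=[\bar X-s\nabla\mathcal E(\bar X)]_+$. ∎

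### 3.2 Test vectors

For a scalar or vector $\xi$, put $\Omega(\xi):=\xi\log(1/\|\xi\|)$, with $\Omega(0):=0$. We repeatedly use
$$0\le t\log(\sigma/t)\le\sigma\qquad(0<t\le\sigma). \tag{3.9}$$
Let $\mathcal K\subset\mathbb R^N$ be compact and convex. Let $\mathcal P$ be a finite family of polynomials that contains the coordinate functions. Constants may now depend on $\mathcal K$ and $\mathcal P$.

**Lemma 5.** *There is $C$ such that for all $x\in\mathcal K$ and $\tau\in(0,1/e]$ there exist $v,z\in\mathbb R^N$ satisfying, for every $p\in\mathcal P$,*
$$|\langle\nabla p(x),v\rangle-\Omega(p(x))|\le C|p(x)|,\quad|\langle\nabla p(x),z\rangle|\le C|p(x)|,\quad\|v-\log(1/\tau)z\|\le C\tau. \tag{3.10}$$

*Proof.* Apply Theorem 1 and cover $\pi^{-1}(\mathcal K)$ by finitely many compact coordinate cubes on which $|u_i|\le1$. At a point $u$ with $\pi(u)=x$, define
$$\hat v_i:=\Omega(u_i),\qquad\hat z_i:=u_i\min\{1,\log|u_i|/\log\tau\},$$
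with $\hat z_i=0$ if $u_i=0$. Let $v,z$ be the images of $\hat v,\hat z$ under $d\pi(u)$. The third bound follows from (3.9).

Write $p\circ\pi=b\prod_iu_i^{\gamma_i}$ with $b$ nonvanishing. If $p(x)\neq0$, then
$$\frac{\langle\nabla p(x),v\rangle}{p(x)}=\log\frac1{|p(x)|}+\log|b|+\frac{db(\hat v)}{b}.$$
The last two terms are bounded, and so is the corresponding quotient for $z$. If $p(x)=0$, then $p\circ\pi$ vanishes on a coordinate hyperplane through $u$, and both $\hat v$ and $\hat z$ are tangent to it. ∎

Call a map $u:\mathcal K\to\mathbb R^N$ *admissible* if it is 1-Lipschitz and $|\langle\nabla p,u\rangle|\le|p|$ on $\mathcal K$ for all $p\in\mathcal P$. Put
$$\mathcal U(x):=\{u(x):u\text{ admissible}\}.$$
These sets are convex, symmetric and, by the Arzelà–Ascoli theorem, compact. They satisfy
$$\mathcal U(y)\subseteq\mathcal U(x)+\|x-y\|\mathbb B. \tag{3.11}$$

**Lemma 6.** *Let $\varepsilon,\tau\in(0,1/e]$ and $\ell:=\log(1/\varepsilon)$. There are maps $v,z:\mathcal K\to\mathbb R^N$ that satisfy (3.10) at every point, and*
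$$\ell^{-1}\|v(x)-v(y)\|+\|z(x)-z(y)\|\le C(\|x-y\|+\varepsilon), \tag{3.12}$$
$$v(x)-v(y)-\Omega(x-y)\in C\big(\mathcal U(x)+\|x-y\|\mathbb B\big). \tag{3.13}$$
*The constants do not depend on $\varepsilon$ or $\tau$.*

*Proof.* Let $\nu:=2^{2N}$. For finite $S\subseteq\mathcal K$, call a family $(v_x,z_x)_{x\in S}$ *good* if it satisfies (3.10) with a constant $C_0$ and
$$\|v_x-v_y-\Omega(x-y)\|\le C_0\|x-y\|,\qquad\|z_x-z_y\|\le C_0\|x-y\|\qquad(x,y\in S).$$
Apply Lemma 5 on a Cartesian power of $\mathcal K$, to the polynomials $p(x^i)$ and the coordinates of $x^i-x^j$. Together with (3.9), this provides $C_0$ such that every set of at most $(2N\nu+2)\nu$ points carries a good family. The good families on a given set form a compact convex set.

Following [10], we refine these sets by Helly's theorem. Let $\Gamma(x)$ consist of the pairs that, for every $S$ with $|S|\le\nu$, are the value at $x$ of a good family on $S\cup\{x\}$. This set is compact and convex.

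Fix $S_0$ with $|S_0|\le\nu$. For each $S$ with $|S|\le\nu$, consider the set of restrictions to $S_0$ of good families on $S_0\cup S$. Any $2N\nu+1$ of these sets intersect, so all of them do. Thus $S_0$ carries a good family with values in the sets $\Gamma(x)$.

We have $\|\Omega(x-y)\|\le C\ell(\|x-y\|+\varepsilon)$. Hence Theorem 2 applies to $x\mapsto\{(v/\ell,z):(v,z)\in\Gamma(x)\}$, for the metric that equals $\|x-y\|+\varepsilon$ when $x\ne y$. It gives a selection $(v,z)$ of $\Gamma$ satisfying (3.10) and (3.12).

Next let $(v',z'),(v'',z'')\in\Gamma(x)$. Assign the set $\{v'-v''\}$ to $x$, and assign
$$\{u:|\langle\nabla p(y),u\rangle|\le2C_0|p(y)|\ \text{for all } p\in\mathcal P\}$$
to each $y\ne x$. On any $\nu$ points, a difference of two good families gives a selection that is $2C_0$-Lipschitz for the Euclidean metric. By Theorem 2, $v'-v''\in C\,\mathcal U(x)$. Now compare $v(x),v(y)$ with a good family on $\{x,y\}$ taking values in $\Gamma$, and use (3.11). This gives (3.13). ∎

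For a sequence $y_0,\dots,y_T$ write $[y]:=\big(\sum_{i=1}^T\|y_i-y_{i-1}\|^2\big)^{1/2}$. The purpose of the next lemma is to replace the unspecified constant in (3.12) by $\frac14$.

**Lemma 7.** *Let $M\ge1$ and $\eta\in(0,1)$. There is $\delta\in(0,\eta/4)$ such that the following holds for all sufficiently small $\varepsilon$, with $\ell:=\log(1/\varepsilon)$. Suppose that $\varepsilon^{\delta-1/2}\le T\le4\varepsilon^{\delta-1/2}$ and that $y_0,\dots,y_T\in\mathcal K$ satisfy*
$$[y]^2\le MT\varepsilon,\qquad\sum_{i=1}^{T-1}\|y_{i+1}-2y_i+y_{i-1}\|^2\le M\varepsilon.$$
*Then there are $V_0,\dots,V_T\in\mathbb R^N$ such that*

(i) $|\langle\nabla p(y_i),V_i\rangle-\Omega(p(y_i))/\ell|\le\eta|p(y_i)|$ *for all $i$ and all $p\in\mathcal P$;*

(ii) $\|V_0\|+\|V_T\|\le\eta T\sqrt\varepsilon$;

(iii) $[V]\le\frac14[y]+\eta\sqrt{T\varepsilon}$.

*Proof.* Constants here depend only on $\mathcal K,\mathcal P,M$. Put $\Theta:=\sqrt{T\varepsilon}$, and take $v,z$ from Lemma 6 with $\tau=\varepsilon^\delta\le T\sqrt\varepsilon$. Extend $y$ piecewise affinely to $[0,T]$. Let $g:=v\circ y$ and $w:=\|y'\|+\sqrt\varepsilon$, so that $\|w\|_{L^2}\le C\Theta$.

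*Step 1: a Faber–Schauder expansion.* Let $\sigma_0:=\int_0^Tw$, which is at most $1$ for small $\varepsilon$, and let $\sigma_j:=2^{-j}\sigma_0$. Let $\mathcal I_j$ be the partition of $[0,T]$ into $2^j$ intervals of $w$-mass $\sigma_j$. Let $J\le C\ell$ be the first level with $\sigma_J\le\varepsilon$.

For $I\in\mathcal I_j$ with $j<J$, let $t_I$ be the point where $I$ is split, and put $x_I:=y(t_I)$. Let $h_I$ be the tent function supported on $I$ with $h_I(t_I)=1$. For a function $f$, let $f_I$ be $f(t_I)$ minus the value at $t_I$ of its affine interpolant between the ends of $I$. If $\Pi_jf$ is the piecewise affine interpolant on $\mathcal I_j$, then
$$\Pi_Jf=\Pi_0f+\sum_If_Ih_I.$$
The derivatives $h_I'$ are mutually orthogonal in $L^2$ and have mean zero.

Let $w^*(t)$ be the largest mean of $w$ over a partition interval containing $t$. Doob's inequality gives $\|w^*\|_{L^2}\le C\Theta$. Also $\sigma_j|h_I'|\le2w^*$ for $I\in\mathcal I_j$.

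The coefficient $f_I$ is a convex combination of the differences between $f(t_I)$ and the two endpoint values. Hence (3.9), (3.12) and (3.13) give
$$e_I:=g_I-\log(1/\sigma_j)\,y_I\in C\big(\mathcal U(x_I)+\sigma_j\mathbb B\big),\qquad\|e_I\|\le C\ell\sigma_j .$$

*Step 2: splitting the errors.* By John's theorem, $\mathcal U(x)$ lies between a possibly degenerate ellipsoid and its $\sqrt N$-fold dilate. Denote the semiaxes by $\lambda_1(x)\ge\dots\ge\lambda_N(x)$. Their min-max characterization and (3.11) give
$$\lambda_i(x)\le\sqrt N\lambda_i(x')+\|x-x'\|.$$

Write $e_I$ as an element of $C\,\mathcal U(x_I)$ plus a vector of norm at most $C\sigma_j$. Let $a_I$ be the projection of the first summand onto the axes with $\lambda_i(x_I)\ge2\sigma_j$, and put $b_I:=e_I-a_I$. Then
$$\|b_I\|\le C\sigma_j,\qquad a_I\in\kappa_I\,\mathcal U(x_I),\qquad\kappa_I:=C\sum_{i:\ \lambda_i(x_I)\ge2\sigma_j}\min\Big\{1,\frac{\ell\sigma_j}{\lambda_i(x_I)}\Big\}.$$
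If $t\in I$ and $\lambda_i(x_I)\ge2\sigma_j$, then $\lambda_i(x_I)$ and $\lambda_i(y(t))$ differ by a factor of at most $2\sqrt N$. Since the $\sigma_j$ decrease geometrically,
$$\sum_{I\ni t}\kappa_I\le C\log\ell\qquad\text{for all }t.$$

Choose admissible $u_I$ with $a_I=\kappa_Iu_I(x_I)$, and define
$$q(t):=\sum_I\kappa_Iu_I(y(t))h_I(t),\qquad\tilde q(t):=\sum_Ia_Ih_I(t)-q(t).$$
Then $q(0)=q(T)=0$, and
$$|\langle\nabla p(y),q\rangle|\le C(\log\ell)|p(y)|,\qquad \|\tilde q'\|\le C(\log\ell)(w+w^*)\quad\text{a.e.}$$

*Step 3: the vectors.* Put
$$V_i:=\ell^{-1}\big(g(i)-q(i)\big)-\delta z(y_i).$$
By (3.10), property (i) holds with $C(\delta+\ell^{-1}\log\ell)$ in place of $\eta$, and (ii) holds with $C/\ell$ in place of $\eta$. For (iii), note that $[z\circ y]\le C\Theta$ by (3.12), and write
$$g-q=(g-\Pi_Jg)+\Pi_0g+\sum_Ib_Ih_I+\tilde q+\sum_{j<J}\log(1/\sigma_j)\sum_{I\in\mathcal I_j}y_Ih_I .$$
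We bound $[\cdot]$ for each term, using $[f]\le\|f'\|_{L^2}$ for Lipschitz $f$.

- The first term is uniformly $O(\ell\varepsilon)$ by (3.12), so it contributes $O(\Theta)$.
- By (3.10) and (3.12), $\|g(T)-g(0)\|\le C(1+\delta\ell)T\sqrt\varepsilon$. So the second term contributes $O((1+\delta\ell)\Theta)$.
- By orthogonality, the third term contributes $O(\sqrt J\,\|w^*\|_{L^2})=O(\sqrt\ell\,\Theta)$.
- The fourth term contributes $O(\Theta\log\ell)$.

Split the last term at the first level $j_*$ with $\sigma_{j_*}\le\varepsilon^{1/4+\delta}$. By Bessel's inequality it contributes at most
$$(\tfrac14+\delta)\ell\,[y]+\ell\,\|y'-(\Pi_{j_*}y)'\|_{L^2}.$$
The intervals of $\mathcal I_{j_*}$ have length at most $\varepsilon^{\delta-1/4}$. On each of them, $y'$ differs from its mean by at most the sum of the norms of its jumps there. By the Cauchy–Schwarz inequality,
$$\|y'-(\Pi_{j_*}y)'\|^2_{L^2}\le2\varepsilon^{2\delta-1/2}M\varepsilon\le2M\varepsilon^\delta\Theta^2 .$$
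Altogether, $[V]\le\frac14[y]+C(\delta+\ell^{-1/2}+\varepsilon^{\delta/2})\Theta$. It remains to choose first $\delta$ and then $\varepsilon$ small. ∎

### 3.3 Global convergence

Assume $s\le c_0$ and (1.1). Put
$$\mathcal E_\infty:=\lim_k\mathcal E(X_k),\qquad\zeta_k:=F_k-s\mathcal E_\infty.$$
By Proposition 4, $\zeta_k$ decreases to $0$ and $\sum_{j\ge k}R_j\le C\zeta_k$.

**Lemma 8.** *For every $\eta\in(0,1)$ there is $\delta\in(0,\eta)$ with the following property. If $k$ is large and $\varepsilon:=\zeta_k\ge k^{-2-\delta}$, then for some integer $1\le T\le4k^{1-\delta}$,*
$$T\zeta_{k+T}\le\tfrac34\Delta^2+C\eta T\varepsilon,\qquad\text{where }\ \Delta^2:=\sum_{j=k}^{k+T-1}\|D_j\|^2. \tag{3.14}$$
*The constant $C$ does not depend on $\eta$ or $k$.*

*Proof.* Let $\mathcal P$ consist of the coordinates and $f:=s(\mathcal E-\mathcal E_\infty)$. Let $\mathcal K$ be a ball containing all $Y_j$. Take $\delta$ from Lemma 7, for a sufficiently large absolute $M$. Put $T_0:=\lceil\varepsilon^{\delta-1/2}\rceil$, so that $2T_0\le4k^{1-\delta}$.

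If $\Delta^2\ge2T\varepsilon$ for some $T\le2T_0$, then (3.14) holds. Otherwise $\|D_k\|^2\le2\varepsilon$, and there is $T\in[T_0,2T_0)$ with
$$\|D_{k+T}\|^2\le4\varepsilon,\qquad\Delta^2\le2T\varepsilon.$$
Fix this $T$. Sums below run over $k\le j<k+T$. As $k\to\infty$ we have $\varepsilon\to0$, $T\to\infty$ and $T/k\to0$.

We have $Y_j-Y_{j-1}=\alpha_jD_j+U_{j-1}=D_j+O(\sqrt{R_j})$, and the second differences of $Y_j$ are $O(\sqrt{R_j})$. So Lemma 7 applies to $Y_{k-1},\dots,Y_{k+T-1}$. It gives $V_{k-1},\dots,V_{k+T-1}$ with
$$[V]\le\tfrac14\Delta+2\eta\sqrt{T\varepsilon},\qquad\max_j\|V_j\|\le\eta T\sqrt\varepsilon+\sqrt T\,[V]\le CT\sqrt\varepsilon .$$
Since $U_j=D_{j+1}-D_j+\beta_jD_j$, summation by parts gives
$$\begin{aligned}-\sum\langle U_j,V_j\rangle&=\sum\langle D_j,V_j-V_{j-1}\rangle+\langle D_k,V_{k-1}\rangle-\langle D_{k+T},V_{k+T-1}\rangle-\sum\beta_j\langle D_j,V_j\rangle\\&\le\tfrac14\Delta^2+C\eta T\varepsilon.\end{aligned}\tag{3.15}$$
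Here the boundary terms are bounded by (ii), and the last sum is $O(T^2\varepsilon/k)=o(T\varepsilon)$.

Apply (i) to the coordinate functions. It shows that $V_j$ vanishes outside $I_j$ and that $|(V_j)_e|\le2|(Y_j)_e|+\varepsilon$. By (3.1), $Y_j=-U_j$ on the support of $G_j+U_j$. Hence (3.3) gives
$$\sum|\langle G_j+U_j,V_j\rangle|\le C\sum(R_j+N\varepsilon^2)=o(T\varepsilon). \tag{3.16}$$

Let $f_j:=f(Y_j)$. By (3.3),
$$\big|\zeta_j-f_j-\tfrac12\|D_j\|^2\big|\le C\big(R_j+\|D_j\|\sqrt{R_j}\big).$$
Consequently
$$f_j\le C\varepsilon,\qquad\sum|f_j|\le CT\varepsilon,\qquad\sum\zeta_j=\sum f_j+\tfrac12\Delta^2+o(T\varepsilon).$$
For all real $t\le C\varepsilon$ we have $\Omega(t)/\ell-t=t\log(\varepsilon/|t|)/\ell\ge-C'\varepsilon/\ell$. Since $G_j=\nabla f(Y_j)$, property (i), (3.15) and (3.16) yield
$$\sum f_j\le\sum\langle G_j,V_j\rangle+C\eta T\varepsilon\le\tfrac14\Delta^2+C\eta T\varepsilon .$$
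As $T\zeta_{k+T}\le\sum\zeta_j$, inequality (3.14) follows. ∎

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. Let $0\ne A\in\mathcal{CP}_n$, $r\ge1$ and $X_0\in\mathbb R^{n\times r}_+$. Let $\{\alpha_k\}\subseteq[0,1]$ satisfy (1.1), and let*
$$0<s\le\frac{c_0}{\|A\|_2+\|A-X_0X_0^T\|}.$$
*Then the sequence generated by Algorithm 1 with $\mathcal C=\mathbb R_+^{n\times r}$ converges to a critical point $X_*$ of $\mathcal E$ on $\mathbb R^{n\times r}_+$. Moreover, there are $\delta,C>0$, depending on the data, such that for all $k\ge1$*
$$\mathcal E(X_k)-\mathcal E(X_*)\le Ck^{-2-\delta},\qquad\|X_k-X_*\|\le\sum_{j\ge k}\|X_{j+1}-X_j\|\le Ck^{-\delta/2}. \tag{3.17}$$

*Proof.* Rescale so that $\Lambda=1$, and fix $a$ with $\frac32<a<\liminf k\beta_k$. By (3.2), for large $j$,
$$\zeta_{j+1}\le\zeta_j-\frac aj\|D_j\|^2. \tag{3.18}$$
With $C$ from (3.14), choose $\eta$ such that $\frac{4a}3(1-C\eta)>2+\eta$. Take $\delta$ from Lemma 8 and put $p:=2+\delta<3$.

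Let $k$ be large with $\zeta_k\ge k^{-p}$, and let $T$ be given by Lemma 8. Then (3.14) and (3.18) give
$$(1-C\eta)T\zeta_k\le\Big(T+\frac{3(k+T)}{4a}\Big)(\zeta_k-\zeta_{k+T}).$$
Since $T=o(k)$, it follows that $\zeta_{k+T}\le(1-pT/k)\zeta_k$. By Bernoulli's inequality, $(k+T)^p\zeta_{k+T}\le k^p\zeta_k$.

Start from a large $k_0$. Put $k_{i+1}:=k_i+T$ if $\zeta_{k_i}\ge k_i^{-p}$, and $k_{i+1}:=k_i+1$ otherwise. Then
$$k_{i+1}\le2k_i,\qquad k_i^p\zeta_{k_i}\le\max\{8,k_0^p\zeta_{k_0}\}. \tag{3.19}$$
By monotonicity, $\zeta_k=O(k^{-p})$. By (3.18) and the Cauchy–Schwarz inequality,
$$\sum_{j=k}^{2k-1}\|D_j\|\le Ck\sqrt{\zeta_k}\le Ck^{-\delta/2}.$$
Summing over dyadic blocks proves convergence and the second estimate in (3.17). The limit is critical by Proposition 4. Finally, (3.3) and Young's inequality give $s(\mathcal E(X_k)-\mathcal E_\infty)\le\zeta_k+CR_k\le C\zeta_k$. ∎

For $X_0\in\mathcal D$ we have $\Lambda\le3\operatorname{trace}(A)$, so the step $c_0/(3\operatorname{trace}(A))$ is admissible. The objective rate in (3.17) is faster than the rate $k^{-1/(2\theta-1)}$ of [7, Theorem 16] whenever $\theta\ge\frac34$. For smaller $\theta$, the rates obtained there with $\sup_k\alpha_k<1$ may be better.

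## 4 The algorithm with the trace constraint

We now take $\mathcal C=\mathcal D$, as in [7].

### 4.1 Convergence from points with small residual

**Theorem 10.** *Let $0\neq A\in\mathcal{CP}_n$ have a nonnegative factor with $r$ columns. Let $\mathcal C=\mathcal D$ and $s=1/L_F$, and assume (1.1). There is $\varepsilon_1>0$ such that, for every $X_0\in\mathcal D$ with $\mathcal E(X_0)\le\varepsilon_1$, Algorithm 1 converges to a point $X_*\ge0$ with $A=X_*X_*^T$, and (3.17) holds.*

*Proof.* Redefine $\zeta_k:=s\mathcal E(X_k)+\frac12\|D_k\|^2$. All constants below are independent of $X_0$. We have
$$\|Y_j\|\le3\sqrt{\operatorname{trace}(A)},\qquad\|Y_jY_j^T-A\|\le C\sqrt{\zeta_j},\qquad\tfrac s2\|X_{j+1}X_{j+1}^T-Y_jY_j^T\|^2\le\tfrac14\|U_j\|^2.$$
Apply (2.1) at $Y_j$ with $Z=X_{j+1}$ and with $Z=X_j$, and use (2.2). When $\zeta_j$ is small, this gives
$$\zeta_{j+1}\le\zeta_j-\big(\alpha_j\beta_j-C\sqrt{\zeta_j}\big)\|D_j\|^2-\tfrac18P_j.$$
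Let $a$ be as in the previous proof. If $\delta>0$, $k$ is large and $\zeta_k\le8k^{-2-\delta}$, induction gives (3.18) for $k\le j\le2k$, together with $\sum_{j=k}^{2k}P_j\le8\zeta_k$.

We next prove (3.14) when $k^{-2-\delta}\le\varepsilon=\zeta_k\le8k^{-2-\delta}$. Let $\mathcal P$ consist of $s\mathcal E$, the coordinates and $\operatorname{trace}(A)-\|X\|^2$. Given $\eta$, take $\delta$ from Lemma 7 with $\mathcal K=\mathcal D$ and $M=16$. Put $T:=\lceil\varepsilon^{\delta-1/2}\rceil$. Since $\|D_j\|^2\le2\varepsilon$ for $k\le j\le2k$, the lemma applies to $X_k,\dots,X_{k+T}$ and gives $V_k,\dots,V_{k+T}$.

By (i), $V_{j+1}$ is orthogonal to the gradients of all constraints active at $X_{j+1}$. Hence it is orthogonal to $G_j+U_j$. With $\tilde V_j:=(\mathrm{Id}-s\nabla^2\mathcal E(X_j))V_j$ we obtain
$$\langle s\nabla\mathcal E(X_{j+1}),V_{j+1}\rangle=-\langle U_j,\tilde V_{j+1}\rangle+O(P_j).$$
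By (2.1), the operators $\mathrm{Id}-s\nabla^2\mathcal E(X_j)$ have norm at most $1+C\sqrt\varepsilon$. Their increments are $O(\sqrt\varepsilon)$, and $\|V_j\|\le CT\sqrt\varepsilon\to0$. So $\tilde V$ satisfies (ii) and (iii) with $2\eta$ in place of $\eta$, and (3.15) holds with $\tilde V_{j+1}$ in place of $V_j$. As in Lemma 8,
$$\sum_{j=k+1}^{k+T}s\mathcal E(X_j)\le\tfrac14\Delta^2+C\eta T\varepsilon,$$
which implies (3.14).

Choose $\eta$, $\delta$ and a large $k_0$ as in Theorem 9. If $\mathcal E(X_0)=0$, the iterates are constant. By continuity and the compactness of $\mathcal D$, there is therefore $\varepsilon_1>0$ such that $\mathcal E(X_0)\le\varepsilon_1$ implies $\zeta_{k_0}\le k_0^{-2-\delta}$. The recursion leading to (3.19) then maintains $\zeta_{k_i}\le8k_i^{-2-\delta}$, so it can be continued indefinitely. The rest of the proof of Theorem 9 applies, with $s\mathcal E(X_k)\le\zeta_k\to0$. ∎

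### 4.2 An instance without convergence

When the ball constraint is active, the projection divides by a factor that depends on the position. We construct a closed curve of minimizers along which this factor varies. After a small perturbation of $A$, slowly moving iterates gain energy on each turn around the curve. Symbols introduced in this subsection are local to it.

For $x=(t,a,b)\in\mathbb R^3$ put $p(x):=ab$ and
$$f_\varepsilon(x):=\frac{3(t^2-1)^2+a^4+6a^2b^2+6b^4-2\varrho(2a^2+3b^2)}{2l}-\lambda_0\|x\|^2+\varepsilon p(x),$$
$$\mathcal R:=\{x:\|x\|=1,\ t>0,\ 2a^2+3b^2=\varrho\}.$$

**Lemma 11.** *There exist $l,\lambda_0>0$, $\varrho\in(0,1)$, a dimension $n$, a linear isometry $\iota:\mathbb R^3\to\mathbb R^{n\times n}$ with $\iota(\mathcal R)\subseteq\mathbb R_+^{n\times n}$, and matrices $A_\varepsilon\in\operatorname{int}\mathcal{CP}_n$ of trace one, affine in the small parameter $\varepsilon$, with the following property. For $A=A_\varepsilon$, all small $s$ and all $x$ in a fixed neighbourhood of $\mathcal R$,*
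$$[\iota(x)-s\nabla\mathcal E(\iota(x))]_+=\iota\big(x-s\nabla f_\varepsilon(x)\big). \tag{4.1}$$

*Proof.* *The zero pattern.* Let $B:=(\mathbf J_3-\mathbb I_3)^{\otimes30}$. This is a symmetric $0/1$ matrix with zero diagonal and column sums $2^{30}$. We have
$$B^2=(\mathbb I_3+\mathbf J_3)^{\otimes30},\quad\|B\|^2=6^{30},\quad\|B^2\|^2=18^{30},\quad\operatorname{trace}(B^{-1})=(3/2)^{30}.$$
The matrix $B^3=(3\mathbf J_3-\mathbb I_3)^{\otimes30}$ is constant on the support of $B$. Choose $c>0$ so small that $W:=B^{-1}+c(\mathbf J-2^{30}\mathbb I)$ has positive trace. Then
$$WB=\mathbb I+2^{30}c\,(\mathbf J-B)$$
vanishes on the support of $B$ and is positive elsewhere.

Let $K$ be the adjacency matrix of the complete bipartite graph $K_{6,6}$. We claim that $\mathbb I_{12}+K$ is, up to ordering, a submatrix of $(\mathbf J_3-\mathbb I_3)^{\otimes12}$. Encode row $i$ by the word with letter $1$ in position $i$ and $2$ elsewhere. Encode column $j$ by the word whose $i$-th letter is $1$ if $(\mathbb I+K)_{ij}=0$, and $3$ otherwise. Both encodings are injective, and the two words differ in every position exactly when $(\mathbb I+K)_{ij}=1$.

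The matrix $(\mathbf J_3-\mathbb I_3)^{\otimes18}$ dominates a permutation matrix, and $3^{18}\ge2^{28}$. So $B$ contains $2^{28}$ copies of $\mathbb I+K$ on disjoint rows and columns. Put
$$l:=12\cdot2^{28}=3\cdot2^{30},\qquad Z:=\mathbb I_{2^{28}}\otimes K/\sqrt6,$$
and let $T_1,T_2$ be the $3^{30}\times l$ inclusion matrices of these rows and columns.

*The embedding.* With $E_\pm:=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$ and $n:=2\cdot3^{30}$, define
$$\iota(x):=6^{-15}tB\otimes E_++l^{-1/2}\,T_1(a\mathbb I+bZ)T_2^T\otimes E_-,$$
$$A:=(6^{-30}B^2-\omega W)\otimes E_++T_1q(Z)T_1^T\otimes E_-+\lambda_0\mathbb I_n,\qquad\lambda_0:=\frac{\omega\operatorname{trace}W-\operatorname{trace}q(Z)}n .$$
Here $\omega>0$ and $q$ is a quadratic polynomial. By construction $\operatorname{trace}(A)=1$.

A nonsingular matrix that has a nonnegative factor with a positive column lies in the interior of the completely positive cone [9, Theorem 3.8]. Since $B^2-\mathbb I-\mathbf J$ is completely positive, we can fix $\omega$ so that $6^{-30}B^2-\omega W$ is interior. For $q=0$, the matrix $A$ is then a completely positive matrix plus positive multiples of $\mathbf J$ and $\mathbb I$. Hence $\lambda_0>0$ and $A\in\operatorname{int}\mathcal{CP}_n$ for all small $q$.

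The eigenvalues of $Z$ are $\sqrt6,-\sqrt6,0$, with relative multiplicities $\frac1{12},\frac1{12},\frac56$. Thus $\iota$ is an isometry, and up to a constant
$$\mathcal E(\iota(x))=\frac{3(t^2-1)^2+a^4+6a^2b^2+6b^4}{2l}-\lambda_0\|x\|^2-\frac56q(0)a^2-\frac1{12}\sum_\pm q(\pm\sqrt6)(a\pm\sqrt6b)^2 .$$
The terms involving $q$ realize every quadratic form in $(a,b)$. We can therefore choose $q$, linearly in $(\varrho,\varepsilon)$, so that $\mathcal E\circ\iota=f_\varepsilon$ up to a constant. The $\varepsilon$-part of $q$ is odd, so $\lambda_0$ does not depend on $\varepsilon$.

*Invariance.* We have $\nabla\mathcal E(\iota(x))=G^+\otimes E_++G^-\otimes E_-$, where
$$G^+=2\cdot6^{-15}t\big(6^{-30}(t^2-1)B^3+\omega WB-\lambda_0B\big)$$
and $G^-=T_1\tilde q(Z)T_2^T$ for a polynomial $\tilde q$ that tends to zero with $(a,b)$.

Let $x$ lie in a small neighbourhood of $(1,0,0)$, chosen uniformly for small $q$. Outside the support of $B\otimes\mathbf J_2$, the matrix $\iota(x)$ vanishes and the gradient is positive. On this support, $\iota(x)-s\nabla\mathcal E(\iota(x))$ is positive for small $s$.

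The matrix $\tilde q(Z)$ is block diagonal, constant on its diagonal and constant on the support of $Z$. So the restriction of the gradient to the support of $B\otimes\mathbf J_2$ lies in the range of $\iota$. It therefore equals $\iota(\nabla f_\varepsilon(x))$, which proves (4.1). Finally, fix $\varrho$ so small that $\mathcal R$ lies in the chosen neighbourhood. ∎

**Lemma 12.** *Suppose that $k\beta_k$ has a positive finite limit. For every sufficiently small $s_*>0$, and all $(s,\varepsilon)$ with $\varepsilon>0$ sufficiently close to $(s_*,0)$, there is $x_0=x_1\in\mathcal R$ such that the sequence*
$$y_k:=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}:=\mathbf{Pr}_{\mathbb B}\big(y_k-s\nabla f_\varepsilon(y_k)\big)$$
*does not converge, while all $x_k,y_k$ stay in the neighbourhood of Lemma 11.*

*Proof.* On the unit sphere, $f_0=(2a^2+3b^2-\varrho)^2/(2l)$ up to a constant. So $\mathcal R$ is a transversally nondegenerate curve of minimizers there. Let $\gamma(\theta)$ be its $L$-periodic arclength parametrization. Then
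$$\gamma-s\nabla f_0(\gamma)=\mu\gamma,\qquad\mu:=1+s\big(2\lambda_0+6(a^2+b^2)/l\big)>1. \tag{4.2}$$
Near $\mathcal R$, the projection is therefore a normalization.

Write $p(\theta)$ for $p(\gamma(\theta))$, and let $\mathcal V$ be a primitive of $sp'/\mu^3$. With $a=\sqrt{\varrho/2}\cos\phi$ and $b=\sqrt{\varrho/3}\sin\phi$, the function $p$ is a positive multiple of $\sin2\phi$, and $\mu$ is strictly increasing in $\cos2\phi$. Orient $\gamma$ by increasing $\phi$. Then $\mathcal V(\theta+L)-\mathcal V(\theta)$ is a negative constant. Let $\bar\theta$ be the last point at which $\mathcal V$ takes some fixed regular value. Then
$$\mathcal V'(\bar\theta)<0,\qquad\mathcal V(\theta)<\mathcal V(\bar\theta)\quad(\theta>\bar\theta). \tag{4.3}$$
We choose $\bar\theta$ for $s=s_*$. Property (4.3) and all the estimates below hold uniformly for $s$ near $s_*$ and $x_0\in\mathcal R$.

*Step 1: the transversal motion.* Let $\mathbf n:=\gamma\times\gamma'$ and write
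$$x_k=\sqrt{1-z_k^2}\,\gamma(\theta_k)+z_k\mathbf n(\theta_k),$$
with $\theta_k\in\mathbb R$ lifted so that $d_k:=\theta_k-\theta_{k-1}$ is small. For $\varepsilon=0$, the derivative of the projected gradient map at $\gamma$ fixes $\gamma'$. For small $s_*$, it multiplies $\mathbf n$ by some $\chi(\theta)\in(0,1)$. Thus
$$d_{k+1}=\alpha_kd_k-\varepsilon s\frac{p'}{\mu}(\theta_k)+\cdots,\qquad z_{k+1}=\chi(\theta_k)\big(z_k+\alpha_k(z_k-z_{k-1})\big)+\varepsilon c_1(\theta_k)+\cdots. \tag{4.4}$$
The omitted terms are smooth and of second order in $(d_k,z_k,z_{k-1},\varepsilon)$. Write the coefficient of $d_k^2$ in the second equation as $c_2(\theta_k)+O(\beta_k)$, and put
$$h_k:=|d_k|+\sqrt\varepsilon,\qquad\bar z_k:=\frac{\varepsilon c_1(\theta_k)+c_2(\theta_k)d_k^2}{1-\chi(\theta_k)},\qquad e_k:=(z_k-\bar z_k,\ z_{k-1}-\bar z_k).$$
As long as $h_k$ is small and $\|e_k\|\le h_k$, we have $d_{k+1}=\alpha_kd_k+O(h_k^2)$ and
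$$e_{k+1}=\begin{pmatrix}2\chi(\theta_k)&-\chi(\theta_k)\\1&0\end{pmatrix}e_k+O\big((\beta_k+h_k)(h_k^2+\|e_k\|)\big).$$

This matrix has spectral radius $\sqrt\chi<1$. It is therefore a uniform contraction in suitable norms $\|\cdot\|_\theta$ that depend smoothly and periodically on $\theta$. Consider the ratio
$$\vartheta_k:=\frac{\|e_k\|_{\theta_k}}{(\beta_k+h_k)h_k^2}.$$
Since $\beta_k\to0$ and $\beta_{k+1}/\beta_k\to1$, there are $k_1$ and $c'>0$, independent of $\varepsilon$, such that $\vartheta_{k+1}\le(1-c')\vartheta_k+C$ for $k\ge k_1$ under the same conditions.

For $k\le k_1$ we have $d_k,z_k=O(\varepsilon)$, so $\vartheta_{k_1}=O(1)$. By induction, for $k\ge k_1$ and as long as $h_k$ stays below a small constant independent of $\varepsilon$,
$$|z_k|+|z_{k-1}|=O(h_k^2),\qquad z_k-z_{k-1}=O\big((\beta_k+h_k)h_k^2\big). \tag{4.5}$$

*Step 2: the tangential motion.* Put $r_k:=d_k^4+\beta_kd_k^2+\varepsilon h_k$, so that $h_k^4+\beta_kh_k^3=O(r_k)$. Functions written without an argument are evaluated at $\theta_{k+1}$.

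The vector $y_k-s\nabla f_\varepsilon(y_k)$ is parallel to $x_{k+1}$, and hence orthogonal to $\gamma'$. Also $y_k-\gamma=O(\beta_k|d_k|+h_k^2)$. Differentiating (4.2) gives $(\mathbb I-s\nabla^2f_0(\gamma))\gamma'=(\mu\gamma)'$. Taylor expansion at $\gamma$ therefore yields
$$\langle y_k-\gamma,(\mu\gamma)'\rangle=\varepsilon sp'+O(r_k).$$
We have $\mathbf n\perp(\mu\gamma)'$. So the terms on the left that contain $z_k$ or $z_{k-1}$ are, up to $O(h_k^4)$, a bounded multiple of
$$z_k(d_{k+1}-\alpha_kd_k)+\alpha_k(z_k-z_{k-1})(d_k+d_{k+1}).$$
This is $O(r_k)$ by (4.5). For the remaining terms, put $\kappa:=\|\gamma''\|\ge1$ and use
$$\langle\gamma(\theta_{k+1}-u)-\gamma,(\mu\gamma)'\rangle=-\mu u-\tfrac12\mu'u^2+\tfrac16\mu\kappa^2u^3+O(u^4).$$
Take $u=d_{k+1}$ with weight $1+\alpha_k$, and $u=d_k+d_{k+1}$ with weight $-\alpha_k$. The result is
$$d_{k+1}=\alpha_kd_k+\frac{\mu'}\mu d_k^2-\kappa^2d_k^3-\varepsilon s\frac{p'}\mu+O(r_k).$$
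In the variable $v_k:=d_k/\mu(\theta_k)$ the quadratic term cancels:
$$v_{k+1}=\alpha_kv_k-g(\theta_k)v_k^3-\varepsilon(\mu\mathcal V')(\theta_k)+O\big(v_k^4+\beta_kv_k^2+\varepsilon h_k\big), \tag{4.6}$$
where $g:=\mu^2\kappa^2+2(\mu')^2-\frac12\mu\mu''$. Since $\mu''=O(s)$, we have $g\ge\frac12$ for small $s_*$.

Fix a small $\bar v>0$, and then let $\varepsilon$ be small. By (4.6), $|v_{k+1}|\le|v_k|$ if $\bar v/2\le|v_k|\le\bar v$, and $|v_{k+1}|\le\bar v$ if $|v_k|\le\bar v/2$. Hence $|v_k|\le\bar v$ for all $k$. So (4.5) and (4.6) hold for all $k\ge k_1$, and the iterates stay near $\mathcal R$.

*Step 3: a late crossing repeats forever.* Suppose that $\theta_{k-1}\le\bar\theta<\theta_k$, where $k\ge k_1$ is so large that $\beta_j\le\varepsilon$ for all $j\ge k$. We claim that $\theta_j>\bar\theta+L$ for some $j>k$.

While $v_j\ge\sqrt\varepsilon$, equation (4.6) gives
$$|\log v_{j+1}-\log v_j|\le C(\theta_{j+1}-\theta_j).$$
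So there is a constant $K_0$ such that, if $v_k\ge K_0\sqrt\varepsilon$, the speed stays above $\sqrt\varepsilon$ for a full turn. This proves the claim in that case.

Otherwise put $w_j:=v_j/\sqrt\varepsilon$, so that $0<w_k\le K_0$ and $\theta_k=\bar\theta+O(\sqrt\varepsilon)$. For bounded $w_j$, the pair $(\theta_j,w_j)$ follows the Euler scheme with step $\sqrt\varepsilon$, up to $O(\varepsilon)$ per step, for
$$\dot\theta=\mu(\theta)w,\qquad\dot w=-\mu(\theta)\mathcal V'(\theta).$$
This system conserves $\frac12w^2+\mathcal V(\theta)$. By (4.3) and compactness, its solutions starting in $\{\bar\theta\}\times[0,K_0]$ pass $\bar\theta+L+1$ within a bounded time. Convergence of the Euler scheme proves the claim for small $\varepsilon$.

By periodicity the claim can be iterated. So $\{\theta_j\}$ is unbounded and has small increments, and $\{x_j\}$ does not converge.

*Step 4: a late crossing exists.* Suppose that the sequence converges for every $x_0\in\mathcal R$. Then each $\{\theta_k\}$ is bounded. Let $\mathcal A$ be the set of $\theta_0\in\mathbb R$ for which $\theta_k>\bar\theta$ for some $k$. It is open and nonempty. By periodicity it is not all of $\mathbb R$, so it has a boundary point. The orbit of that point satisfies $\theta_k\le\bar\theta$ for all $k$.

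Equality cannot occur. It would imply $d_k\ge0$, and then $d_{k+1}>0$ by (4.3), using (4.4) for $k<k_1$ and (4.6) for $k\ge k_1$. By continuity, nearby points of $\mathcal A$ therefore cross $\bar\theta$ for the first time arbitrarily late. Step 3 gives a contradiction. ∎

**Theorem 13.** *Let $\{\alpha_k\}\subseteq[0,1]$ be such that $k(1-\alpha_k)$ has a positive finite limit, as for FISTA. Take $\mathcal C=\mathcal D$, and let the step size be either $1/L_F$ or $\sigma/\operatorname{trace}(A)$ with a prescribed $\sigma>0$. There are $n$ and $A\in\operatorname{int}\mathcal{CP}_n$ such that, for every $r\ge n$, Algorithm 1 fails to converge from some $X_0\in\mathcal D$.*

*Proof.* Take $A:=\mathbb I_M\otimes A_\varepsilon$, which is completely positive and has trace $M$. By (4.1), the matrices $\mathbb I_M\otimes\iota(x_k)$, padded with zero columns, are iterates of Algorithm 1. For fixed $M$, the step size tends to some $s_*=O(1/M)$ as $\varepsilon\to0$. Choosing $M$ large and then $\varepsilon$ small, Lemma 12 gives a nonconvergent sequence.

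This block diagonal matrix lies on the boundary of the cone. To obtain an interior one, replace $B$ in the proof of Lemma 11 by $(\mathbf J_3-\mathbb I_3)^{\otimes(30+j)}$ with $j$ even, and use $2^{28+j}\le3^{18+j}$ copies of $K$. Explicitly, let $B_j:=(\mathbf J_3-\mathbb I_3)^{\otimes j}$ and $\hat B:=3^{-j/2}B_j$, so that $\|\hat B\|^2=2^j=:M$ and $\hat B^3$ agrees with $\hat B$ on the support of $\hat B$. Let $\Pi$ be a $0/1$ matrix with $M$ ones, placed in distinct rows and columns inside that support. Writing $\iota(x)=X^+\otimes E_++X^-\otimes E_-$, put
$$\hat\iota(x):=\hat B\otimes X^+\otimes E_++\Pi\otimes X^-\otimes E_-.$$
Up to the factor $\sqrt M$, this is the embedding of Lemma 11 for the exponent $30+j$, and the proof of that lemma is unchanged. It yields interior matrices of trace one, with $l=3\cdot2^{30+j}$ and with $\varrho$ as small as we wish.

It remains to check the two conditions on $s_*$ used in Lemma 12, namely $\chi\in(0,1)$ and $g\ge\frac12$, and the positivity on the support required for (4.1). Here $s_*$ is at most $\max\{\sigma,1/32\}$. Take $\omega$, and then $\varrho$ and the neighbourhood, small. The gradient on the support then tends to zero, which gives the positivity. The transversal curvature of $f_0$ on the sphere is $O(\varrho/l)$, which gives $\chi\in(0,1)$. On $\mathcal R$ the second arclength derivative of $a^2+b^2$ is bounded uniformly for small $\varrho$, so $\mu''=O(s_*/l)$, and $g\ge\frac12$ for large $j$. Lemma 12 thus applies to these interior matrices with the stated step size. ∎

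## 5 Further perspectives

We have not computed the constant $c_0$. In particular, we do not claim that Theorem 9 holds for a step as large as $1/L_F$. The exponent $\delta$ comes from a resolution of singularities and is not explicit either. We have also not treated relaxation parameters $\rho<1$ outside the range covered in [7].

The instances of Theorem 13 have very large order, and their starting points lie in a three-dimensional invariant subspace. They do not contradict the good practical behaviour reported in [7]. It would be interesting to know whether the failure occurs in small dimensions, or on an open set of starting points.
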